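# Area convexity on the spectral-norm ball and matrix-valued optimization with affine constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of $f(P)+\|\mathcal K(P)\|_1$ over density matrices, where $f$ is convex and $\beta$-smooth in the nuclear norm and $\mathcal K$ is linear. This is the exact penalty form of a problem with affine matrix equalities and inequalities. Its multiplier lies in a spectral-norm ball, so the standard first-order bounds are either quadratic in $1/\varepsilon$ or polynomial in the matrix size. We remove this trade-off when $\mathcal K$ is given as a difference of two positive maps of total trace at most $L$. With exact gradients and exact arithmetic, our method reaches accuracy $\varepsilon$ using $\tilde O((L+\beta)/\varepsilon)$ evaluations of these maps, their adjoints, and matrix exponentials and logarithms. The matrix sizes enter this count only through logarithms. The method rests on a noncommutative version of Sherman's area convexity, built from the logarithm of a non-Hermitian matrix. We apply it to spectral- and nuclear-norm regression and, given bounded multipliers and a spanning tree for communication, to distributed stochastic optimization with private affine constraints. We also give $n\times n$ spectral-norm regression problems on which Krylov methods for the vectorized problem need $\Omega(\sqrt n/\varepsilon)$ steps, for $n^{-1/2}\le\varepsilon\le1/4$.

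**Key words:** Matrix-valued optimization; Area convexity; Penalty method; Distributed optimization; Stochastic optimization

## 1 Introduction

### 1.1 Matrix-valued optimization

Matrix variables arise in semidefinite programming, low-rank estimation and quantum information. Spectral-norm geometry has also become common in decentralized learning (Zhang et al., 2026).

Xia et al. (2023) studied distributed stochastic optimization with a constrained matrix variable. They were motivated by the expectation that a method which keeps the variable as a matrix can avoid the slowdown of vector methods in high dimension. Their analysis uses the Frobenius norm, for which vectorization is an isometry, so it cannot exhibit such a gain. We ask whether the gain exists for constrained problems posed in the nuclear and spectral norms.

### 1.2 Constraints and penalty methods

Xia et al. (2023) use squared penalties with state-dependent gains. If a matrix constraint has a multiplier bounded in the spectral norm, then the nuclear norm of its residual is an exact penalty with a fixed gain. This leads to
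$$\min_{P\in\mathcal P}\ F(P):=f(P)+\|\mathcal K(P)\|_1=\min_{P\in\mathcal P}\ \max_{\|Z\|_\infty\le1}\ f(P)+\langle\mathcal K(P),Z\rangle, \tag{1}$$
where $\mathcal P$ is the set of $d\times d$ density matrices and $Z$ is a $q\times q$ Hermitian matrix.

For normalized data, two bounds are standard. Matrix multiplicative weights takes $O(\varepsilon^{-2}\log d)$ iterations (Arora and Kale, 2016). Smoothing and mirror-prox take $O(\varepsilon^{-1}\sqrt{q\log d})$ iterations (Nemirovski, 2004; Nesterov, 2005). Tuning cannot remove the factor $\sqrt q$ from the latter analysis, because every 1-strongly convex function on the unit cube, and hence on the spectral ball, has range $\Omega(q)$ (Sidford and Tian, 2018). The decentralized mirror-prox method of Rogozin et al. (2021) allows non-Euclidean primal variables, but it too measures the consensus multipliers in a Euclidean norm.

### 1.3 Area convexity

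Sherman (2017) overcame this obstacle when $P$ and $Z$ are both diagonal. He regularized the two variables jointly and replaced strong convexity by a weaker condition, area convexity. Jambulapati et al. (2019) simplified his regularizer and applied it to optimal transport.

The closest earlier work is that of Jambulapati and Tian (2023), who allow a full matrix $P$ while $Z$ remains diagonal. These regularizers combine an entropy with a weighted square of $Z$. When $Z$ is a full matrix, the corresponding expression is not even convex (Remark 1). To our knowledge, no first-order method with $\tilde O(1/\varepsilon)$ iterations and polylogarithmic dependence on the dimensions was known for this case.

### 1.4 Goal and contributions

We solve problem (1) with both variables noncommutative. Throughout, $\mathcal K$ is given as a difference of two positive maps that the algorithm can apply. This is the matrix counterpart of Sherman's access to the entrywise absolute value of the constraint matrix. The contributions are as follows:

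1. We construct an area-convex regularizer from the function $\operatorname{Re}\operatorname{tr}(M\log M)$, where $M=W+\mathrm iG$. Its minimization over $Z$ has a closed form (Theorem 1).

2. For convex smooth $f$, we obtain an explicit algorithm with error $\tilde O(1/T)$ after $T$ iterations, plus a term $O(\sigma\sqrt{\log d/T})$ for gradient noise of size $\sigma$. The dimensions enter the bound logarithmically (Theorem 2). This also covers spectral- and nuclear-norm regression with rectangular matrices (Corollary 1).

3. For $N$ agents with private affine matrix constraints and bounded multipliers, communicating over a spanning tree, the error is $\tilde O(1/T+\sigma/\sqrt{NT})$. The constraints affect only the first term (Theorem 3).

4. For $n^{-1/2}\le\varepsilon\le1/4$, Krylov methods on a vectorized $n\times n$ spectral-norm regression problem can need $\Omega(\sqrt n/\varepsilon)$ steps, whereas our method needs $\tilde O(1/\varepsilon)$ (Theorem 4).

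Several ingredients are borrowed. The outer loop is Sherman's form of dual extrapolation (Nesterov, 2007), and noise is handled as in Juditsky et al. (2011). The inner loop uses relative smoothness (Lu et al., 2018), as in Jambulapati and Tian (2023). The scalar function $\operatorname{Re}(z\log z)$ is classical in the theory of conjugate functions (Zygmund, 1959), and Epstein (1973) used analytic matrix functions on half-planes to prove trace concavity. The new ingredient is the regularizer, together with its area inequality.

## 2 Preliminaries

### 2.1 Notations

Let $\mathbb H^d$ denote the $d\times d$ Hermitian matrices, and let $\mathcal P=\{P\in\mathbb H^d:P\succeq0,\ \operatorname{tr}P=1\}$, with $d\ge2$. We write $\langle A,B\rangle=\operatorname{tr}(A^*B)$. The nuclear and spectral norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For a square matrix $M$,
$$\operatorname{Re}M=(M+M^*)/2,\qquad \operatorname{Im}M=(M-M^*)/(2\mathrm i).$$
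The logarithm is the principal one. A linear map is *positive* if it preserves positive semidefiniteness. The notation $\tilde O$ hides logarithms of the dimensions, of $T$, and of the ratios of the problem constants to $\varepsilon$.

Put $S(P)=\operatorname{tr}(P\log P)\in[-\log d,0]$ and $D(P\|Q)=\operatorname{tr}P(\log P-\log Q)$. We use two published facts:

- By the quantum Pinsker inequality, $S$ is 1-strongly convex on $\mathcal P$ with respect to $\|\cdot\|_1$.
- For every positive trace-preserving map $\Gamma$ and all $P,Q\in\mathcal P$, we have $D(\Gamma P\|\Gamma Q)\le D(P\|Q)$ (Müller-Hermes and Reeb, 2017).

### 2.2 Matrix-valued logarithm

Let $M=W+\mathrm iG$, where $W,G\in\mathbb H^q$ and $W\succ0$. The spectrum of $M$ lies in the open right half-plane. Let $\mathcal T_M$ be the derivative of the logarithm at $M$, and put
$$\|H\|_W^2=\langle H,\mathcal T_WH\rangle .$$
This is the Bogoliubov–Kubo–Mori metric (Petz, 1996). For Hermitian $H$, it is the second derivative of $S$ at $W$ in direction $H$. Since $\mathcal T_W$ is self-adjoint and preserves Hermitian matrices,
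$$\|A\pm\mathrm iB\|_W^2=\|A\|_W^2+\|B\|_W^2\qquad(A,B\in\mathbb H^q). \tag{2}$$

**Lemma 1** For all complex $q\times q$ matrices $H$ and $K$, the following statements hold:

(1) $\operatorname{Re}\langle H,\mathcal T_MH\rangle\ge0$ and $|\langle K,\mathcal T_MH\rangle|\le\|K\|_W\|H\|_W$;

(2) $\|H\|_W\le\|H\|_{W'}$ whenever $W\succeq W'\succ0$;

(3) $\|\operatorname{Im}\log M\|_\infty\le\pi/2$ and $\operatorname{Re}\log M\preceq(1+\log\|M\|_\infty)I$.

**Proof** For $a,b$ in the right half-plane, the divided difference of the logarithm equals $\int_0^1((1-s)a+sb)^{-1}ds$. Therefore
$$\mathcal T_M=\int_0^1\mathcal N_s^{-1}ds,\qquad \mathcal N_s(H)=(1-s)MH+sHM .$$
This holds for diagonalizable $M$ by the divided-difference formula, and for all $M$ by continuity.

View $\mathcal N_s$ as an operator on matrices with the Frobenius inner product. Its Hermitian part is $\mathcal R_s(H)=(1-s)WH+sHW$, which is positive definite. Thus
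$$\mathcal N_s^{-1}=\mathcal R_s^{-1/2}(I+\mathrm i\mathcal S_s)^{-1}\mathcal R_s^{-1/2}$$
for a self-adjoint $\mathcal S_s$. The middle factor is a contraction with positive Hermitian part. Since $\mathcal T_W=\int_0^1\mathcal R_s^{-1}ds$, integration and the Cauchy–Schwarz inequality give statement (1). Statement (2) holds because $\mathcal R_s$ increases with $W$.

For statement (3), we use
$$\log A=\int_0^\infty\big[(1+t)^{-1}I-(A+tI)^{-1}\big]dt,$$
which is valid when the spectrum of $A$ avoids $(-\infty,0]$. We also use
$$\operatorname{Im}A^{-1}=-A^{-1}(\operatorname{Im}A)(A^{-1})^*,\qquad \operatorname{Re}A^{-1}=A^{-1}(\operatorname{Re}A)(A^{-1})^* .$$
Since $\operatorname{Im}(-\mathrm iM+tI)=-W$, we obtain $\operatorname{Im}\log(-\mathrm iM)\preceq0$. This says that $\operatorname{Im}\log M\preceq(\pi/2)I$. The matrix $\mathrm iM$ gives the opposite bound.

Finally, with $\mu=\|M\|_\infty$, we have $\operatorname{Re}(M+tI)^{-1}\succeq t(t+\mu)^{-2}I$. The last claim follows from
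$$\int_0^\infty\big[(1+t)^{-1}-t(t+\mu)^{-2}\big]dt=1+\log\mu .\qquad\square$$

Our smooth substitute for the nuclear norm of $G$ is
$$h(W,G)=\operatorname{Re}\operatorname{tr}(M-M\log M),\qquad M=W+\mathrm iG .$$

**Lemma 2** The following statements hold:

(1) $\nabla_Wh=-\operatorname{Re}\log M$ and $\nabla_Gh=\operatorname{Im}\log M$.

(2) $h$ is concave in $W$ and convex in $G$. Its second derivative in any direction $(A,B)$ has absolute value at most $\|A\|_W^2+\|B\|_W^2$.

(3) If $\operatorname{tr}W\le1$, then $h(W,0)\le1+\log q$ and
$$h(W,G)\ge\tfrac\pi2\|G\|_1-1-\log(1+\|G\|_1).$$

**Proof** Put $\Delta=A+\mathrm iB$. The first derivative of $h$ in direction $(A,B)$ is $-\operatorname{Re}\operatorname{tr}(\Delta\log M)$, which gives statement (1).

The second derivative is $-\operatorname{Re}\langle\Delta^*,\mathcal T_M\Delta\rangle$. It equals $-\operatorname{Re}\langle A,\mathcal T_MA\rangle$ when $B=0$, and $\operatorname{Re}\langle B,\mathcal T_MB\rangle$ when $A=0$. Lemma 1(1) and Eq. (2) now give statement (2).

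With $w=\operatorname{tr}W\le 1$, we have $h(W,0)\le w+w\log(q/w)\le1+\log q$. For the lower bound, concavity gives
$$h(\tau W,G)\le h(W,G)+(1-\tau)\operatorname{tr}(W\operatorname{Re}\log M),\qquad 0<\tau<1 .$$
The function $z-z\log z$ is continuous on the closed right half-plane, and its real part at $z=\mathrm i\lambda$ is $\pi|\lambda|/2$. By continuity of eigenvalues, the left side tends to $\frac\pi2\|G\|_1$ as $\tau\to0$. It remains to apply Lemma 1(3) with $\|M\|_\infty\le1+\|G\|_1$. $\square$

## 3 Problem formulation

**Definition 1** (Width) A linear map $\mathcal K:\mathbb H^d\to\mathbb H^q$ is *given with width $L>0$* if $\mathcal K=\Phi_+-\Phi_-$, where $\Phi_\pm$ are positive maps that we can evaluate together with their adjoints, and
$$\operatorname{tr}\Phi_+(P)+\operatorname{tr}\Phi_-(P)\le L\qquad(P\in\mathcal P).$$

Every $\mathcal K$ has such a decomposition. By Wittstock's theorem, one exists with $L$ equal to the completely bounded norm of $\mathcal K^*$ (Paulsen, 2002, Chapter 8). Widths add under sums and direct sums. The map $P\mapsto\operatorname{tr}(P)C$ has width $\|C\|_1$, so affine maps on $\mathcal P$ are included.

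If $\Phi_\pm$ preserve real matrices, everything below can be read over real symmetric matrices. In that case $W+\mathrm iG$ is complex symmetric, and so $\operatorname{Re}\log M$ and $\operatorname{Im}\log M$ are real.

**Assumption 1** The function $f$ is convex and differentiable on $\mathcal P$, and
$$\|\nabla f(P)-\nabla f(Q)\|_\infty\le\beta\|P-Q\|_1 .$$
Conditionally on the past, a query at $P$ returns a Hermitian matrix $g$ with $\mathbb Eg=\nabla f(P)$ and $\mathbb E\|g-\nabla f(P)\|_\infty^2\le\sigma^2$.

The distributed problem involves $N$ agents on a connected graph:
$$\min_{P\in\mathcal P}\ f(P)=\frac1N\sum_{j=1}^Nf_j(P)\quad\text{s.t.}\quad\mathcal E_j(P)=0,\quad\mathcal G_j(P)\preceq0,\quad j=1,\dots,N. \tag{3}$$
Only agent $j$ has access to $f_j$ and to the linear maps $\mathcal E_j$ and $\mathcal G_j$. Let $f^\star$ be the optimal value, and measure infeasibility by
$$v(P)=\frac1N\sum_j\big(\|\mathcal E_j(P)\|_1+\operatorname{tr}[\mathcal G_j(P)]_+\big).$$

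**Assumption 2** (1) Each $f_j$ satisfies Assumption 1, and the samples of different agents are independent. (2) The maps $\mathcal E_j$ and $\mathcal G_j$ are given with widths whose sum is at most $L_0$. (3) Problem (3) is feasible, and $f+\lambda v\ge f^\star$ on $\mathcal P$ for a known $\lambda>0$.

Item (3) holds whenever the Lagrangian $f+\frac1N\sum_j(\langle Y_j,\mathcal E_jP\rangle+\langle Y_j',\mathcal G_jP\rangle)$, with $Y_j'\succeq0$, has a saddle point whose multipliers have spectral norm at most $\lambda$.

**Lemma 3** Under Assumption 2, $F=f+2\lambda v$ has minimum $f^\star$ on $\mathcal P$, and
$$\max\{|f(P)-f^\star|,\ \lambda v(P)\}\le F(P)-f^\star .$$
Moreover, $F$ has the form (1), with a map of width $2\lambda L_0$.

**Proof** Item (3) gives $F-f^\star\ge\lambda v\ge f^\star-f$. Also $F\ge f$, with equality at feasible points. This proves the first two claims. Since $2\operatorname{tr}[A]_+=\operatorname{tr}A+\|A\|_1$, we add the linear function $\frac\lambda N\sum_j\operatorname{tr}\mathcal G_j(P)$ to $f$ and take
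$$\mathcal K=\frac\lambda N\bigoplus_j(2\mathcal E_j\oplus\mathcal G_j).\qquad\square$$

## 4 Main results

Section 4.1 constructs the regularizer, and Section 4.2 uses it to solve problem (1). Section 4.3 treats problem (3). Section 4.4 compares the result with vectorized methods.

### 4.1 An area-convex regularizer

Let $\mathcal K$ be given with width $L$. Define
$$\Psi=\frac{\mathcal K}{2L},\qquad \Phi(P)=\frac{\Phi_+(P)+\Phi_-(P)}{2L}+\frac{\operatorname{tr}P}{2q}I .$$
For $P\in\mathcal P$, we have $\Phi(P)\succ0$, $\operatorname{tr}\Phi(P)\le1$, and $\|\Psi(P)\|_1\le1$.

**Lemma 4** If $P\in\mathcal P$ is positive definite, $H\in\mathbb H^d$ is traceless, and $W=\Phi(P)$, then
$$\|\Phi H\|_W^2+\|\Psi H\|_W^2\le2\|H\|_P^2 .$$

**Proof** The maps $\Gamma_\pm=(\Phi\pm\Psi)/2$ are positive, and $0\prec\Gamma_\pm(P)\preceq W$. The map
$$Q\mapsto\Gamma_+(Q)\oplus\Gamma_-(Q)\oplus(\operatorname{tr}Q-\operatorname{tr}\Phi(Q))$$
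is positive and trace-preserving. If its last block vanishes at $P$, then that block vanishes identically and we omit it.

Apply monotonicity of relative entropy to $P+tH$ and $P$, and compare the terms of order $t^2$. This gives
$$\|\Gamma_+H\|_{\Gamma_+P}^2+\|\Gamma_-H\|_{\Gamma_-P}^2\le\|H\|_P^2 .$$
Lemma 1(2) and the parallelogram law complete the proof. $\square$

Define
$$\rho(W,Z)=\sup_{G\in\mathbb H^q}\{\langle G,Z\rangle-h(W,G)\}.$$
Since $h$ is concave in $W$, this is a supremum of convex functions of $(W,Z)$, and hence jointly convex. Our regularizer is $\kappa S(P)+\rho(\Phi P,Z)$, with $\kappa\ge2$. The algorithm never evaluates $\rho$.

For a *state* $(\Lambda,G)\in\mathbb H^d\times\mathbb H^q$, put
$$\begin{aligned}u(P,Z)&=\kappa S(P)+\langle\Lambda,P\rangle+\rho(\Phi P,Z)-\langle G,Z\rangle,\\ m(P)&=\kappa S(P)+\langle\Lambda,P\rangle-h(\Phi P,G).\end{aligned}$$
Convexity of $h$ in $G$ and Lemma 2(1) show that
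$$u(P,Z)\ge m(P),\quad\text{with equality at }Z=\operatorname{Im}\log(\Phi P+\mathrm iG). \tag{4}$$
Thus $u$ and $m$ have the same minimum, which we denote by $V$. The function $m$ is $\kappa$-strongly convex. If $P_*$ is its minimizer, then
$$u(P,Z)-V\ge\tfrac\kappa2\|P-P_*\|_1^2. \tag{5}$$

For three points $w_j=(P_j,Z_j)\in\mathcal P\times\mathbb H^q$, $j=0,1,2$, define
$$\operatorname{Ar}(w_0,w_1,w_2)=\langle\Psi(P_1-P_0),Z_2-Z_1\rangle-\langle\Psi(P_2-P_1),Z_1-Z_0\rangle .$$
Equivalently, $\operatorname{Ar}=\sum_j\langle\Psi P_j,Z_{j+1}-Z_{j-1}\rangle$, with indices taken modulo 3.

**Theorem 1** (Area inequality) For $\kappa\ge2$, every state, and all such points with $P_0\succ0$,
$$|\operatorname{Ar}(w_0,w_1,w_2)|\le7\sum_{j=0}^2\big(u(w_j)-V\big).$$

**Proof** Assume that the right side is finite, and put $a_j=2\pi j/3$. For $(x,y)$ in the closed unit disc, define
$$w(x,y)=(P(x,y),Z(x,y))=\frac13\sum_j(1+x\cos a_j+y\sin a_j)\,w_j .$$
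This is a convex combination of the $w_j$, and $P(x,y)\succ0$ in the open disc. Write
$$P(x,y)=P_c+xH_1+yH_2,\qquad Z(x,y)=Z_c+xK_1+yK_2 .$$
The matrices $H_1$ and $H_2$ are traceless. For a sign $\tau=\pm1$, set
$$\begin{aligned}G(x,y)&=G+\tau\Psi(yH_1-xH_2),\\ \chi(x,y)&=\kappa S(P(x,y))+\langle\Lambda,P(x,y)\rangle-h(\Phi P(x,y),G(x,y)).\end{aligned}$$

In the open disc, abbreviate $P=P(x,y)$ and $W=\Phi P$. Lemmas 2(2) and 4 give
$$\partial_x^2\chi+\partial_y^2\chi\ge\sum_{l=1}^2\Big(\kappa\|H_l\|_P^2-\|\Phi H_l\|_W^2-\|\Psi H_l\|_W^2\Big)\ge0 .$$
Hence $\chi$ is subharmonic, and it is continuous on the closed disc. Writing $\operatorname{avg}$ for the mean over the unit circle, we obtain
$$\operatorname{avg}\chi\ge\chi(0,0)=m(P_c)\ge V .$$

Choosing $G(x,y)$ in the supremum that defines $\rho$ gives
$$u(w(x,y))\ge\chi(x,y)+\langle G(x,y)-G,\ Z(x,y)\rangle .$$
The mean of the last term is
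$$\frac\tau2\big(\langle\Psi H_1,K_2\rangle-\langle\Psi H_2,K_1\rangle\big)=\frac\tau{18}\sum_{j,k}\sin(a_k-a_j)\langle\Psi P_j,Z_k\rangle=\frac{\tau\sqrt3}{36}\operatorname{Ar}.$$
On the other hand, convexity of $u$ gives $\operatorname{avg}u(w(x,y))\le\frac13\sum_ju(w_j)$. Choosing the favorable sign $\tau$ proves the inequality with the constant $4\sqrt3<7$. $\square$

**Remark 1** (The quadratic weight fails) For scalars, $\rho(w,z)=w\log(w/\cos z)-w$. Near $z=0$, this is an entropy plus $wz^2/2$, as in the commutative theory. The direct matrix analogue $\kappa\operatorname{tr}(W\log W)+\operatorname{tr}(WZ^2)$ is not convex for any $\kappa$. To see this, let $E_{jk}$ be the matrix units, and take $W=\operatorname{diag}(1,\delta,\delta)$ and $Z=E_{12}+E_{21}$. The second derivative in direction $\big(E_{13}+E_{31},\,-(E_{23}+E_{32})/(2\delta)\big)$ equals
$$\frac{2\kappa\log(1/\delta)}{1-\delta}-\frac1\delta,$$
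which is negative for small $\delta$.

### 4.2 An algorithm with matrix logarithms and exponentials

In Algorithm 1, a *sample at $P$* is an answer of the gradient oracle multiplied by $\pi/(4L)$.

---

**Algorithm 1** Dual extrapolation with the logarithmic regularizer

**Input:** $T\ge1$. Set $\Lambda=0$, $G=0$, and
$$\eta=\tfrac1{28},\qquad\kappa=\max\Big\{2,\ \tfrac\beta L,\ \tfrac\sigma L\sqrt{T/\log d}\Big\},\qquad J=\lceil\log_2(4T\log d)\rceil .$$

**Routine** $\operatorname{Solve}(\Lambda,G)$: Start from $Q=I/d$ and repeat $J$ times
$$R\leftarrow\frac{2\log Q-\Lambda-\Phi^*\big(\operatorname{Re}\log(\Phi Q+\mathrm iG)\big)}{\kappa+2},\qquad Q\leftarrow\frac{e^R}{\operatorname{tr}e^R}.$$
Return $\big(Q,\ \operatorname{Im}\log(\Phi Q+\mathrm iG)\big)$.

**For** $t=1,\dots,T$:

1. Compute $(P_t',Z_t')=\operatorname{Solve}(\Lambda,G)$, and draw a sample $g_t'$ at $P_t'$.
2. Compute $(P_t,Z_t)=\operatorname{Solve}\big(\Lambda+2\eta(g_t'+\Psi^*Z_t'),\ G+2\eta\Psi P_t'\big)$, and draw a sample $g_t$ at $P_t$.
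3. Update $\Lambda\leftarrow\Lambda+\eta(g_t+\Psi^*Z_t)$ and $G\leftarrow G+\eta\Psi P_t$.

**Output:** $\bar P=\frac1T\sum_tP_t$ and $\bar Z=\frac2{\pi T}\sum_tZ_t$.

---

**Lemma 5** For every state, $\operatorname{Solve}$ returns $(Q,Z)$ with $Q\succ0$, $\|Z\|_\infty\le\pi/2$, and $u(Q,Z)\le V+1/T$.

**Proof** Let $\varphi(P)=-h(\Phi P,G)$. By Lemmas 2 and 4, both $\varphi$ and $2S-\varphi$ are convex on $\mathcal P$. Also $\nabla\varphi(Q)=\Phi^*(\operatorname{Re}\log(\Phi Q+\mathrm iG))$. Hence the function
$$\ell(P)=\kappa S(P)+\langle\Lambda,P\rangle+\varphi(Q)+\langle\nabla\varphi(Q),P-Q\rangle+2D(P\|Q)$$
satisfies $m\le\ell\le m+2D(\cdot\|Q)$.

The next inner iterate $Q^+$ minimizes $\ell$, and $\ell(P)=\ell(Q^+)+(\kappa+2)D(P\|Q^+)$. Taking $P=P_*$ yields
$$m(Q^+)-V+(\kappa+2)D(P_*\|Q^+)\le2D(P_*\|Q).$$
Thus $D(P_*\|Q)$, which is initially at most $\log d$, is at least halved in each step. After $J$ steps,
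$$m(Q)-V\le2^{2-J}\log d\le1/T .$$
Relation (4) and Lemma 1(3) complete the proof. $\square$

**Theorem 2** Let $\mathcal K$ be given with width $L$, and let Assumption 1 hold. Algorithm 1 returns $\bar P\in\mathcal P$ and $\bar Z$ with $\|\bar Z\|_\infty\le1$ such that, for every fixed $P\in\mathcal P$,
$$\mathbb E\big[F(\bar P)-f(P)-\langle\mathcal KP,\bar Z\rangle\big]\le\varepsilon_T,$$
where
$$\varepsilon_T=\frac{36\big[L\big(3+\log(d^2q(T+1))\big)+\beta\log d\big]}{T}+37\sigma\sqrt{\frac{\log d}{T}} .$$
In particular, $\mathbb EF(\bar P)-\min F\le\varepsilon_T$. If $\sigma=0$, the duality gap in problem (1) is at most $\varepsilon_T$. The algorithm uses $2T$ gradient samples and $O(TJ)$ evaluations of $\Phi_\pm$, their adjoints, and matrix logarithms and exponentials.

**Proof** Put $\hat f=\pi f/(4L)$, $\hat\beta=\pi\beta/(4L)$, and $\hat\sigma=\pi\sigma/(4L)$. Then $\kappa\ge32\eta\hat\beta$.

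Fix an iteration $t$, and let $u$ and $V$ belong to the state at its start. Write
$$\begin{aligned}w_0&=(P_t',Z_t'),&\gamma_0&=(g_t'+\Psi^*Z_t',\,-\Psi P_t'),\\ w_1&=(P_t,Z_t),&\gamma_1&=(g_t+\Psi^*Z_t,\,-\Psi P_t).\end{aligned}$$
The second call to $\operatorname{Solve}$ concerns the function $u+2\eta\langle\gamma_0,\cdot\rangle$. The updated state has the function $u+\eta\langle\gamma_1,\cdot\rangle$.

Let $w_2=(P,Z)$ be any point at which $u$ is finite. Put $e_j=u(w_j)-V$ and $e=e_0+e_1+e_2$. Lemma 5 gives $e_0\le1/T$ and
$$\eta\langle\gamma_0,w_2-w_1\rangle\ge\tfrac12(e_1-e_2-1/T). \tag{6}$$
Moreover,
$$\langle\gamma_1-\gamma_0,w_2-w_1\rangle=-\operatorname{Ar}(w_0,w_1,w_2)+\langle g_t-g_t',P-P_t\rangle .$$
Theorem 1 gives $\eta|\operatorname{Ar}|\le e/4$.

By inequality (5), the nuclear-norm distance between any two of $P_t'$, $P_t$, and $P$ is at most $2\sqrt{e/\kappa}$. Let $\nu_t$ be the sum of the spectral norms of the two sampling errors, so that $\mathbb E\nu_t^2\le4\hat\sigma^2$. Then
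$$\eta|\langle g_t-g_t',P-P_t\rangle|\le\frac{4\eta\hat\beta e}{\kappa}+2\eta\nu_t\sqrt{\frac e\kappa}\le\frac e4+\frac{8\eta^2\nu_t^2}{\kappa}.$$
Combining these estimates with inequality (6), we obtain
$$\eta\langle\gamma_1,w_2-w_1\rangle\ge-e_2-\frac1T-\frac{8\eta^2\nu_t^2}\kappa .$$

Let $V_t$ be the minimum associated with the state after iteration $t$. Since $w_2$ is arbitrary and $\langle\gamma_1,w_1\rangle=\langle g_t,P_t\rangle$, it follows that
$$V_t\ge V_{t-1}+\eta\langle g_t,P_t\rangle-\frac1T-\frac{8\eta^2\nu_t^2}\kappa . \tag{7}$$

Lemma 2(3) gives $V_0\ge-\kappa\log d-1-\log q$. The final state has $G=\eta T\,\Psi\bar P$. By the same lemma and $S\le0$, every $P\in\mathcal P$ satisfies
$$V_T\le\eta\sum_t\langle g_t+\Psi^*Z_t,P\rangle-\frac\pi2\eta T\|\Psi\bar P\|_1+1+\log(T+1).$$
Summing inequality (7) and dividing by $\eta T$ gives
$$\begin{aligned}&\frac1T\sum_t\langle g_t,P_t-P\rangle+\frac\pi2\big(\|\Psi\bar P\|_1-\langle\Psi P,\bar Z\rangle\big)\\ &\qquad\le\frac{\kappa\log d+3+\log(q(T+1))}{\eta T}+\frac{8\eta}{\kappa T}\sum_t\nu_t^2 .\end{aligned}$$

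The sample $g_t$ is drawn after $P_t$ is determined. By convexity, the expectation of the first term is therefore at least $\mathbb E\hat f(\bar P)-\hat f(P)$. Take expectations and multiply by $4L/\pi$. The right side is then at most
$$\frac{36L\big[\kappa\log d+3+\log(q(T+1))\big]}{T}+\frac{\sigma^2}{L\kappa},$$
which is at most $\varepsilon_T$ by the choice of $\kappa$. The remaining statements follow from $\langle\mathcal KP,\bar Z\rangle\le\|\mathcal KP\|_1$ and from counting the operations. $\square$

We next pass to real rectangular variables.

**Corollary 1** Let $\mathcal A(X)=\sum_kU_kXV_k^{\mathrm T}$ for $X\in\mathbb R^{n\times m}$, with the factors $U_k$ and $V_k$ given.

(1) Suppose that $f$ satisfies Assumption 1 on the nuclear-norm unit ball. Then the problem
$$\min_{\|X\|_1\le1}\ f(X)+\|\mathcal A(X)-B\|_1$$
can be solved to expected error $\varepsilon_T$, with
$$L=\Big\|\sum_kU_k^{\mathrm T}U_k\Big\|_\infty^{1/2}\Big\|\sum_kV_k^{\mathrm T}V_k\Big\|_\infty^{1/2}+\|B\|_1 .$$

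(2) The problem
$$\min_{\|X\|_\infty\le1}\ \langle C,X\rangle+\|\mathcal A(X)-B\|_\infty$$
can be solved to error $\varepsilon_T$, with $\beta=\sigma=0$ and
$$L=\Big\|\sum_kU_kU_k^{\mathrm T}\Big\|_\infty^{1/2}\Big\|\sum_kV_kV_k^{\mathrm T}\Big\|_\infty^{1/2}+\|C\|_1 .$$

In both cases, $d$ and $q$ are bounded by the sum of the row and column dimensions of $X$ and $B$.

**Proof** Write $\widetilde Y=\begin{bmatrix}0&Y\\Y^{\mathrm T}&0\end{bmatrix}$. For $P$ of order $d=n+m$, let $X(P)=2P_{12}$, where $P_{12}$ is the upper right block. This map is a contraction in the nuclear norm. It maps $\mathcal P$ onto the unit ball, because a matrix with singular value decomposition $X=U\Sigma V^{\mathrm T}$ is the image of
$$\frac12\begin{bmatrix}U\Sigma U^{\mathrm T}&X\\X^{\mathrm T}&V\Sigma V^{\mathrm T}\end{bmatrix}+\frac{1-\|X\|_1}{d}I .$$
Its adjoint $Y\mapsto\widetilde Y$ preserves the spectral norm, so $\beta$ and $\sigma$ are unchanged.

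Let $O_k^\pm=\operatorname{diag}(U_k,\pm V_k)$. The positive maps $P\mapsto\frac12\sum_kO_k^\pm P(O_k^\pm)^{\mathrm T}$ have difference $\frac12\widetilde{\mathcal A(X(P))}$. Their width is the larger of $\|\sum_kU_k^{\mathrm T}U_k\|_\infty$ and $\|\sum_kV_k^{\mathrm T}V_k\|_\infty$. Reciprocal rescaling of the $U_k$ and $V_k$ makes these two numbers equal. Subtracting $\frac12\operatorname{tr}(P)\widetilde B$ gives a map $\mathcal K$ of width $L$ with $\|\mathcal KP\|_1=\|\mathcal A(X(P))-B\|_1$. Theorem 2 proves statement (1).

For statement (2), apply this construction to
$$\min_{\|Y\|_1\le1}\ \langle B,Y\rangle+\|\mathcal A^*(Y)+C\|_1 .$$
By minimax duality, its value is the negative of the required optimum. Put $X=-\bar Z_{12}$, so that $\|X\|_\infty\le1$. The dual objective at $\bar Z$ equals $-\langle C,X\rangle-\|\mathcal A(X)-B\|_\infty$. The duality-gap bound in Theorem 2 completes the proof. $\square$

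### 4.3 Distributed stochastic optimization with constraints

**Theorem 3** Let Assumption 2 hold, and let $q$ be the sum of the orders of all constraint blocks. Suppose that the agents know the problem constants and communicate over a spanning tree of depth $\Delta\ge1$. They can compute a common $\bar P\in\mathcal P$ with
$$\mathbb E\max\{|f(\bar P)-f^\star|,\ \lambda v(\bar P)\}=O\left(\frac{\lambda L_0\log(dqT)+\beta\log d}{T}+\frac{\sigma\log d}{\sqrt{NT}}\right).$$
Each agent draws $2T$ samples. The method uses $O(\Delta TJ)$ communication rounds, and each message is one $d\times d$ matrix.

**Proof** Apply Algorithm 1 to the function $F$ in Lemma 3, using the average of the $N$ local samples.

The maps $\Phi$ and $\Psi$ have block-diagonal values. Consequently, $G$, $Z$, and every logarithm of $\Phi Q+\mathrm iG$ are block diagonal, and each agent stores and computes its own blocks. All agents keep identical copies of $\Lambda$ and $Q$.

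The only global operations are the evaluations of $\Phi^*$ and $\Psi^*$ and the averaging of gradients. Each is a sum of $N$ local $d\times d$ matrices, which the tree computes and distributes in $2\Delta$ rounds. There are $O(TJ)$ such sums.

For fixed $Y_j\in\mathbb H^d$ and independent random signs $\epsilon_j$, the matrix Khintchine inequality (Tropp, 2016) states that
$$\mathbb E\Big\|\sum_j\epsilon_jY_j\Big\|_\infty^2\le(1+2\lceil\log d\rceil)\Big\|\sum_jY_j^2\Big\|_\infty .$$
By symmetrization, the averaged oracle satisfies Assumption 1 with $\sigma^2$ replaced by $4(1+2\lceil\log d\rceil)\sigma^2/N$. Theorem 2 and Lemma 3 now give the bound. $\square$

The lifting in Corollary 1 makes this result applicable to a rectangular variable in a nuclear-norm ball.

### 4.4 A lower bound for vectorized methods

Consider the problem in Corollary 1(2) with $C=0$. A method is a *Krylov method* if its output after $T$ steps belongs to
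$$\mathcal V_T=\operatorname{span}\{(\mathcal A^*\mathcal A)^j\mathcal A^*B:\ 0\le j<T\}.$$
Examples are gradient descent, its accelerated variants, and conjugate gradients, applied from zero to the vectorized least-squares problem. Methods that project onto the spectral ball are not in this class. The following proof adapts the usual chain construction (see Ouyang and Xu, 2021).

**Theorem 4** If $\sqrt n\le T+1\le n$, there is an instance with $X\in\mathbb R^{n\times n}$, $L\le3$, and optimal value zero such that
$$\|\mathcal A(X)-B\|_\infty\ge\frac{\sqrt n}{\sqrt2\,(T+1)}\qquad\text{for all }X\in\mathcal V_T .$$
Hence, for $n^{-1/2}\le\varepsilon\le1/4$, Krylov methods need $\Omega(\sqrt n/\varepsilon)$ steps in the worst case. Algorithm 1 solves the same instances with $\tilde O(1/\varepsilon)$ evaluations.

**Proof** Put $k=T+1$. Choose $b_1,\dots,b_k\in\mathbb R^n$, orthogonal to $e_1$, with $b_j^{\mathrm T}b_l=\delta_{jl}-1/k$. This is possible because their Gram matrix has rank $k-1\le n-1$. The matrices
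$$E_j=I/\sqrt{nk}+e_1b_j^{\mathrm T}$$
are orthonormal. With $x_j=\langle E_j,X\rangle$, define the row vector
$$\mathcal A(X)=\big(x_1/\sqrt k,\ x_2-x_1,\ \dots,\ x_k-x_{k-1}\big),$$
and let $B=\mathcal A(I)$. The optimal value is zero. At $X=I$, every $x_j$ equals $s=\sqrt{n/k}$.

The matrix $\mathcal A^*B$ is a multiple of $E_1$, and $\mathcal A^*\mathcal A$ is tridiagonal on $E_1,\dots,E_k$. Therefore $x_k=0$ on $\mathcal V_T$. For $X\in\mathcal V_T$, the residual $y=\mathcal A(X)-B$ satisfies
$$\sqrt k\,y_1+y_2+\dots+y_k=-s .$$
The spectral norm of a row vector is its Euclidean norm. By Cauchy–Schwarz, that norm is at least $s/\sqrt{2k-1}\ge\sqrt n/(\sqrt2k)$.

It remains to bound $L$. We have
$$\mathcal A(X)=e_1^{\mathrm T}X\Gamma+\frac{\operatorname{tr}X}{k\sqrt n}\,e_1^{\mathrm T},\qquad\Gamma=[\,b_1/\sqrt k,\ b_2-b_1,\ \dots,\ b_k-b_{k-1}\,],$$
and $\|\Gamma\|_\infty\le2$. Take $U_0=\sqrt2e_1^{\mathrm T}$ and $V_0=\Gamma^{\mathrm T}/\sqrt2$. For $1\le l\le n$, take $U_l=\alpha e_l^{\mathrm T}$ and $V_l=\alpha e_1e_l^{\mathrm T}$, where $\alpha^2=1/(k\sqrt n)$. Both sums in Corollary 1(2) have norm at most $2+\sqrt n/k\le3$.

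The claim about $\varepsilon$ follows by taking $k=\lfloor\sqrt n/(2\varepsilon)\rfloor$. $\square$

**Remark 2** (Convergence rate) Table 1 compares bounds for problem (1) with linear $f$. In the distributed setting, the bound of Xia et al. (2023) contains a leading constraint term that does not decrease with $N$. In Theorem 3, the constraint term is of lower order when $\sigma>0$. The assumptions differ, however: they treat strongly convex objectives and nonlinear constraints in the Frobenius norm, with one gossip step per sample.

**Table 1** Iteration bounds for problem (1) with linear $f$

| Reference | $P$ | $Z$ | Iterations |
|---|---|---|---|
| Multiplicative weights (Arora and Kale, 2016) | Full | Full | $\tilde O(L^2/\varepsilon^2)$ |
| Nemirovski (2004); Nesterov (2005) | Full | Full | $\tilde O(L\sqrt q/\varepsilon)$ |
| Sherman (2017) | Diagonal | Diagonal | $\tilde O(L/\varepsilon)$ |
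| Jambulapati and Tian (2023) | Full | Diagonal | $\tilde O(L/\varepsilon)$ |
| This study | Full | Full | $\tilde O(L/\varepsilon)$ |

**Remark 3** (Complexity) We count matrix functions in exact arithmetic. Standard dense routines evaluate them at cubic cost (Higham, 2008), so an inner step costs $O(d^3+q^3)$ in addition to the maps. The first two methods in Table 1 need only $\mathcal K$ and $\mathcal K^*$. Their bounds also hold with the induced nuclear norm of $\mathcal K$, which can be smaller than $L$. We do not claim that Theorem 2 is optimal among all methods that can use $\Phi_\pm$.

## 5 Examples

The following examples are analytical consequences of Theorem 2.

**Example 1** (Semidefinite programs and quantum transport) Consider a feasible problem
$$\min_{P\in\mathcal P}\ \operatorname{tr}(CP)\quad\text{s.t.}\quad\mathcal E(P)=0,$$
where $\|C\|_\infty\le1$ and $\mathcal E$ is given with width $L$. Denote its value by $\mathrm{OPT}$. For $\theta\in[-1,1]$, the function
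$$F_\theta(P)=\|\mathcal E(P)\|_1+[\operatorname{tr}(CP)-\theta]_+$$
has the form (1), with linear $f$ and width at most $L+1$.

Minimize it to accuracy $\varepsilon$, and accept $\theta$ if the returned value is at most $\varepsilon$. Every $\theta\ge\mathrm{OPT}$ is accepted, so bisection finds an accepted $\theta\le\mathrm{OPT}+\varepsilon$. After $\tilde O((L+1)/\varepsilon)$ evaluations, we obtain $P\in\mathcal P$ with
$$\|\mathcal E(P)\|_1\le\varepsilon,\qquad\operatorname{tr}(CP)\le\mathrm{OPT}+2\varepsilon .$$
No bound on the multipliers is needed.

In quantum optimal transport between density matrices $\varrho_1$ and $\varrho_2$,
$$\mathcal E(P)=(\operatorname{tr}_2P-\varrho_1\operatorname{tr}P)\oplus(\operatorname{tr}_1P-\varrho_2\operatorname{tr}P).$$
Partial traces are positive maps, so $L=4$ in every dimension. Thus $\tilde O(1/\varepsilon)$ evaluations give a state whose cost is at most $\mathrm{OPT}+2\varepsilon$ and whose marginals are within $\varepsilon$ of the targets in the nuclear norm.

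**Example 2** (Box-spectraplex games) Let $\mathcal K(P)=\operatorname{diag}(\operatorname{tr}A_1P,\dots,\operatorname{tr}A_qP)$. Splitting each $A_j$ into its positive and negative parts gives $L=\|\sum_j|A_j|\|_\infty$. Theorem 2 then recovers the iteration bound of Jambulapati and Tian (2023), up to logarithms. In this case, the logarithm of $\Phi Q+\mathrm iG$ reduces to $q$ scalar logarithms.

## 6 Conclusions

We have extended area convexity to the spectral-norm ball through the logarithm of $W+\mathrm iG$. For convex smooth objectives and affine matrix constraints given as differences of positive maps, this yields an explicit method whose iteration count is nearly linear in $1/\varepsilon$ with exact gradients and polylogarithmic in the matrix sizes. The method also applies to distributed stochastic problems with bounded multipliers. On spectral-norm regression, it can use polynomially fewer steps than any Krylov method for the vectorized problem. Nonlinear constraints, and inexact gossip in place of tree aggregation, are not covered here.

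## References

Arora S, Kale S, 2016. A combinatorial, primal-dual approach to semidefinite programs. *J ACM*, 63(2):12.

Epstein H, 1973. Remarks on two theorems of E. Lieb. *Commun Math Phys*, 31:317-325.

Higham NJ, 2008. Functions of Matrices: Theory and Computation. SIAM, Philadelphia, USA.

Jambulapati A, Tian K, 2023. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627.

Jambulapati A, Sidford A, Tian K, 2019. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. arXiv:1906.00618.

Juditsky A, Nemirovski A, Tauvel C, 2011. Solving variational inequalities with stochastic mirror-prox algorithm. *Stoch Syst*, 1(1):17-58.

Lu H, Freund RM, Nesterov Y, 2018. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J Optim*, 28(1):333-354.

Müller-Hermes A, Reeb D, 2017. Monotonicity of the quantum relative entropy under positive maps. *Ann Henri Poincaré*, 18(5):1777-1788.

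Nemirovski A, 2004. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J Optim*, 15(1):229-251.

Nesterov Y, 2005. Smooth minimization of non-smooth functions. *Math Program*, 103:127-152.

Nesterov Y, 2007. Dual extrapolation and its applications to solving variational inequalities and related problems. *Math Program*, 109:319-344.

Ouyang Y, Xu Y, 2021. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math Program*, 185:1-35.

Paulsen V, 2002. Completely Bounded Maps and Operator Algebras. Cambridge University Press, Cambridge, UK.

Petz D, 1996. Monotone metrics on matrix spaces. *Linear Algebra Appl*, 244:81-96.

Rogozin A, Beznosikov A, Dvinskikh D, et al., 2021. Decentralized distributed optimization for saddle point problems. arXiv:2102.07758.

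Sherman J, 2017. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. Proc 49th ACM Symp on Theory of Computing, p.452-460.

Sidford A, Tian K, 2018. Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow. Proc 59th IEEE Symp on Foundations of Computer Science, p.922-933.

Tropp JA, 2016. The expected norm of a sum of independent random matrices: an elementary approach. In: High Dimensional Probability VII. Birkhäuser, p.173-202.

Xia ZC, Liu Y, Lu WL, Gui WH, 2023. Matrix-valued distributed stochastic optimization with constraints. *Front Inform Technol Electron Eng*. https://doi.org/10.1631/FITEE.2200381

Zhang H, Kong B, Geng J, Huang Z, 2026. SUDA-Muon: structural design principles and boundaries for fully decentralized Muon. arXiv:2604.23980.

Zygmund A, 1959. Trigonometric Series (2nd Ed.). Cambridge University Press, Cambridge, UK.
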